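\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\Re{{\rm Re\,}}
\def\Im{{\rm Im\,}}
\def\e{\varepsilon}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\U{{\cal U}}
\def\Ind{{\mathbb I}}
\newcommand{\pf}[1]{\par\medskip\noindent{\em Proof of #1.}}

\title{On the limits of predictability for continuous time signals\\
of exponential and faster growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how far Dokuchaev's theorem on prediction of unbounded signals with
a single point spectrum degeneracy can be extended. Degeneracy is measured by the rate
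$e^{-\phi(n)}$ at which $n$ repeated moving averages suppress the signal, for mildly
regular $\phi$. For polynomial growth, $\phi(n)=2\sqrt{cn}$ gives Dokuchaev's degeneracy
$\exp(-c/\omega^2)$, up to an arbitrarily small change of $c$. Let
$\Lambda(T)=\int_1^T\phi(\tau)\tau^{-3/2}d\tau$. If $\Lambda(\infty)=\infty$, the signals
are predictable whatever their growth. Otherwise, an explicit signal of growth
$\exp(O(|t|^{2/3}))$ shows that prediction is impossible. For exponential growth, the
smallest worst-case error $E_T$ in predicting an exponentially weighted integral of the
future from a record of length $T$ lies between $C^{-1}e^{-C\Lambda(T)^2}$ and
$Ce^{-\Lambda(T)^2/C}$. For the uniform moving average and $\phi(n)=2\sqrt{cn}$, the limit
of $\log(1/E_T)/\log^2T$ is found.
\end{abstract}

\section{Introduction}

This paper concerns prediction of deterministic continuous time signals that may grow
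exponentially or faster. Its purpose is to find how strong a degeneracy of the spectrum at
one frequency must be to make such signals predictable, and how long a record a predictor needs.

For square integrable signals, the answer resembles the Kolmogorov--Krein criterion.
Dokuchaev \cite{D21} showed that the class of signals with Fourier transform
$O(\exp(-c|\omega|^{-q}))$ is predictable if $q>1$, and is not if $q<1$. For stationary
sequences whose spectral density has such a zero with $q>1$, Borichev, Kononova and Sodin
\cite[Corollary 15]{BKS} showed that the logarithm of the reciprocal prediction error from
$T$ observations has order $T^{(q-1)/(q+1)}$.

Unbounded signals, with $\rho x\in L_\infty(\R)$ for a weight $\rho$, were considered by
Dokuchaev in \cite{D24}. Theorem 5.2 there gives predictors for $q=2$ and
$\rho(t)=(1+|t|)^{-\alpha}$, $\alpha<1/2$. For $\rho(t)=e^{-\alpha|t|}$, all test functions
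are analytic and the usual notion of a spectrum gap becomes vacuous; the last question in
\cite{D24} is how gaps should be described in this case. Weights such as $e^{-t^2}$ are
excluded from that paper altogether.

We describe gaps and single point degeneracy by the speed $e^{-\phi(n)}$ at which repeated
local averaging suppresses the signal. This makes sense for every weight. For polynomial
weights it reproduces the notions of \cite{D24}, up to the width of the gap and an
arbitrarily small change of $c$ (Proposition \ref{PropPoly}). For these classes, with $\phi$
subject to the monotonicity conditions of Section \ref{SecD}, the results are as follows.
\begin{itemize}
\item If $\int^\infty\phi(\tau)\tau^{-3/2}d\tau=\infty$, then no restriction on the growth
is needed for predictability (Theorem \ref{ThAll}).
\item If the integral converges, there is an explicit counterexample of growth
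$\exp(O(|t|^{2/3}))$ (Theorem \ref{ThEx}). Thus, for exponential and faster growth, the
critical order is $q=2$ rather than $q=1$. The order chosen in \cite{D24} is exactly the
borderline one.
\item For exponential weights and the target functional of \cite{D24}, the logarithm of the
minimax error is found up to constants, for every $\phi$ (Theorem \ref{ThRate}). For $q=2$
and the uniform moving average, its exact asymptotics is found (Theorem \ref{ThSharp}).
The lower bounds apply to all predictors, linear or not.
\end{itemize}

Several ingredients come from earlier work. Locating a spectrum by the norms of iterates of
a filter is the idea of the real Paley--Wiener theorems; see \cite{AdJ}. Gaussian smoothing
was applied to functions with a spectral gap in \cite{EN}. The integral above is the one in
the quasianalyticity theorem of Carleson, Rodr\'{\i}guez-Salinas and Korenblum for functions
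analytic in a disc \cite{Car,Sal,Kor}; see \cite{Bor} for sharp estimates near a boundary
zero. Our propagation of smallness follows the method of Bernstein and Beurling (see
\cite[Chapter VII]{Koo}), and Lemma \ref{LemP} is a product of Ingham's type \cite{Ing}.
The logarithm in Theorem \ref{ThSharp} is akin to the logarithmic rate of polynomial
approximation with the weight $e^{-|t|}$; see \cite{BK} and the work of Lubinsky cited there.
The step that brings these tools to bear on signals of arbitrary growth is Lemma \ref{LemW}.
It replaces the Laplace transform, which need not exist, by a series built from the averages
of the signal on one bounded interval.

\subsection*{Some notations}
A weight is any continuous function $\rho:\R\to(0,1]$. We write
$\|x\|_\rho=\|\rho x\|_{L_\infty(\R)}$, and $\rho^{-1}L_\infty(\R)$ is the space of complex
signals for which this norm is finite. Signals that agree a.e.\ are identified. The symbols
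$\Ind$ and $*$ stand for the indicator and the convolution, and $u_\pm=\max(\pm u,0)$.
The output of the filter with transfer function $H$ and input $x$ is $H[x]$. The relation
$f\asymp g$ means that $f/g$ lies between two positive constants.

\section{Spectrum degeneracy for arbitrary weights}\label{SecD}

\subsection{Repeated averaging}
Fix an even, bounded, compactly supported probability density $k$, scaled so that
$\int t^2k(t)dt=2$. Let $[-\ell,\ell]$ be the smallest interval that supports it. Put
\[
Mx=k*x,\qquad K(s)=\int_{-\ell}^{\ell}e^{-st}k(t)dt=1+s^2+O(s^4).
\]
Then $M$ multiplies $e^{\pm st}$ by $K(s)$. We have $K(s)>1$ for real $s\ne0$,
$|K(i\omega)|<1$ for real $\omega\neq0$, and $K(i\omega)\to0$ as $|\omega|\to\infty$.
The main example is the {\em uniform moving average}, with $\ell=\sqrt6$ and
$K(s)=\sinh(\ell s)/(\ell s)$.

We call $\phi:[1,\infty)\to(0,\infty)$ a {\em rate} if $\phi(\tau)/\tau$ is non-increasing
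and $\phi(\tau)/\tau^\theta$ is non-decreasing for some $\theta\in(0,1)$. We set $\phi(0)=0$ and
\[
\Lambda(T)=\int_1^T\frac{\phi(\tau)}{\tau^{3/2}}\,d\tau .
\]

\begin{definition}\label{DefY}
For a weight $\rho$ and a rate $\phi$, let $\Y_\phi(\rho)$ be the space of signals with finite norm
\[
\|x\|_{\Y}=\sup_{n=0,1,2,\dots}e^{\phi(n)}\|M^nx\|_\rho ,
\]
and let $\U$ be its closed unit ball.
\end{definition}

For the weights admitted in \cite{D24}, this is the boundedness condition of Definition 3.5
there, with the compensated family $G(\omega,n)=e^{\phi(n)}K(i\omega)^n$. The degeneracy is
placed at $\omega=0$; multiplication by $e^{i\widehat\omega t}$ moves it to any other frequency.

\begin{example}\label{ExQ}
Let $\Phi(s)=\sup_{n\ge0}e^{\phi(n)}|K(s)|^n$. For $\phi_c(\tau)=2\sqrt{c\tau}$ we have
$\log\Phi(i\omega)\sim c/\omega^2$ as $\omega\to0$. For $\phi(\tau)=\tau^{q/(q+2)}$, $q>0$, we
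have $\log\Phi(i\omega)\asymp|\omega|^{-q}$, and we speak of degeneracy of order $q$.
If $\rho(t)=e^{-\alpha|t|}$ and $|\Re s|\le\alpha$, then $e^{st}$ has norm $\Phi(s)$.
For these rates, the class therefore contains all harmonics of non-zero frequency, and all
exponentially growing oscillations $e^{st}$ with $|\Re s|\le\alpha$ and $|K(s)|<1$.
\end{example}

\subsection{The case of polynomial growth}
Let $G_{c,\nu}(\omega)=\exp(c/(\omega^2+\nu))$. The class in \cite[Theorem 5.2]{D24} is the
space $\X_c$ of all $x\in\rho^{-1}L_\infty(\R)$ with finite norm
$\sup_{0<\nu<1}\|G_{c,\nu}[x]\|_\rho$.

\begin{proposition}\label{PropPoly}
Let $\rho(t)=(1+|t|)^{-\alpha}$, $\alpha\ge0$.
\begin{itemize}
\item[(i)] If $0<c'<c$, then the embeddings $\X_c\subset\Y_{\phi_{c'}}(\rho)$ and
$\Y_{\phi_c}(\rho)\subset\X_{c'}$ hold and are continuous.
\item[(ii)] Some interval around $0$ is a spectrum gap of $x\in\rho^{-1}L_\infty(\R)$ if and
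only if $x\in\Y_\phi(\rho)$ for $\phi(\tau)=\delta\tau$ with some $\delta>0$.
\end{itemize}
\end{proposition}

In view of (ii), geometric decay of $\|M^nx\|_\rho$ can serve as the definition of a gap
around $0$ for any weight. Theorem \ref{ThAll} shows that such a gap still implies
predictability. This is one answer to the question of \cite{D24}.

\section{Linear predictors}

Let $\psi$ be a function on $(0,\infty)$ with $\int_0^\infty|\psi|\rho^{-1}dt<\infty$.
The minimax error of prediction with memory $T$ is
\[
E_T(\psi)=\inf_{h\in L_1(0,T)}\ \sup_{x\in\U}\
\Big|\int_0^\infty\psi(t)x(t)dt-\int_0^Th(t)x(-t)dt\Big| .
\]

\begin{definition}
The class $\Y_\phi(\rho)$ is predictable if $E_T(\psi)\to0$ as $T\to\infty$ for every such $\psi$.
\end{definition}

If $\rho(t)\rho(s)\le\rho(t+s)$, as in \cite{D24}, then $x\in\U$ implies
$\rho(t)x(t+\cdot)\in\U$. So one kernel $h$ then serves at all times $t$, with the error
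weighted by $\rho(t)$, as in \cite[Theorem 5.2]{D24}. The next statement is the standard
duality of optimal recovery; see \cite{MR}.

\begin{proposition}\label{PropDual}
We have
\[
E_T(\psi)=\max\Big\{\Big|\int_0^\infty\psi x\,dt\Big|:\ x\in\U,\ x=0\hbox{ on }(-T,0)\Big\}.
\]
No nonlinear function of $x|_{(-T,0)}$ has a smaller worst-case error. The class
$\Y_\phi(\rho)$ is predictable if and only if none of its non-zero elements vanishes on $(-\infty,0)$.
\end{proposition}

\subsection{A criterion and a counterexample}

\begin{theorem}\label{ThAll}
Let $\phi$ be a rate with $\Lambda(\infty)=\infty$. If a locally bounded signal $x$ vanishes on
$(-\infty,0)$ and $\|M^nx\|_{L_\infty(-\ell,\ell)}=O(e^{-\phi(n)})$, then $x=0$.
Consequently, $\Y_\phi(\rho)$ is predictable for every weight $\rho$.
\end{theorem}

\begin{theorem}\label{ThEx}
Let $\phi$ be a rate with $\Lambda(\infty)<\infty$. There are $b>0$ and a real continuous signal
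$x\not\equiv0$ such that $x(t)=0$ for $t\le0$ and
\[
|M^nx(t)|\le\exp\big(b|t|^{2/3}-\phi(n)\big),\qquad t\in\R,\quad n\ge0.
\]
Up to a constant factor, its Laplace transform is $P(s^{-2})/(1+s)^2$, where $P$ is the product (\ref{P}) below.
\end{theorem}

\begin{corollary}
Let $\rho(t)=O(\exp(-|t|^\beta))$ for some $\beta>2/3$. Then $\Y_\phi(\rho)$ is predictable if and
only if $\Lambda(\infty)=\infty$. In particular, degeneracy of order $q$ ensures predictability
if and only if $q\ge2$.
\end{corollary}

\subsection{The error of prediction with finite memory}
In this subsection,
\[
\rho(t)=e^{-\alpha|t|},\qquad \psi(t)=e^{-at},\qquad 0<\alpha<a,\qquad E_T=E_T(\psi).
\]
This $\psi$ is the target kernel used in \cite{D24}.

\begin{theorem}\label{ThRate}
For every rate $\phi$ there is $C=C(k,\phi,\alpha,a)$ such that
\[
C^{-1}\exp\big(-C\Lambda(T)^2\big)\le E_T\le C\exp\big(-\Lambda(T)^2/C\big),\qquad T\ge2 .
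\]
\end{theorem}

Thus $\log(1/E_T)$ has order $T$ for a gap, order $T^{(q-2)/(q+2)}$ for $q>2$, and order
$\log^2T$ for $q=2$. It is bounded for $q<2$.

In the borderline case the constant can be identified. For the uniform moving average, let
\[
\Omega=\{s:\Re s>\alpha\}\cup\{s:\Re s>0,\ |K(s)|>1\}.
\]
Let $V$ be the harmonic function on $\Omega$ that vanishes on $\partial\Omega\setminus\{0\}$ and
for which $V(s)-\Re s^{-2}$ is bounded. It is shown below that $V$ exists, is unique, and is
positive. It is a Martin function of $\Omega$ with pole at $0$.

\begin{theorem}\label{ThSharp}
For the uniform moving average and $\phi(\tau)=2\sqrt{c\tau}$,
\[
\lim_{T\to\infty}\frac{\log(1/E_T)}{\log^2T}=\frac{c\,V(a)}{\pi^2}.
\]
\end{theorem}

In this setting, the length of the record that is necessary and sufficient for an error $\e\to0$ is
\[
T=\exp\Big((\pi+o(1))\sqrt{\frac{\log(1/\e)}{c\,V(a)}}\Big).
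\]

\section{Proofs}

The letter $C$ denotes positive constants that may change from line to line. They may depend on
$k,\phi,\alpha,a$ and on parameters already fixed, but not on $x,h,T,m,n$. For $m\ge2$ and
$Q\ge1$, the definition of a rate gives
\begin{gather}
\sum_{n\ge m}e^{-\phi(n)}\le Ce^{-\phi(m)/2},\qquad \log m=o(\phi(m)),\label{F1}\\
\frac{\phi(m)}{\sqrt m}\le4\big(\Lambda(m)-\Lambda(m/2)\big),\qquad
\Lambda(Qm)\le(1+8\sqrt Q)\Lambda(m),\label{F2}\\
\Lambda(m)\le\int_0^\infty\min\{\phi(1)\tau,\phi(m)\}\,\tau^{-3/2}d\tau=4\sqrt{\phi(1)\phi(m)}.\label{F3}
\end{gather}
We use the two-constants theorem \cite[Section 4.3]{Ran}, mostly in the following form.
There is an absolute $\varkappa\in(0,1)$ such that, if $F$ is analytic on
$|\xi-\xi_0|\le3d$, with $|F|\le F_1$ there and $|F|\le F_0\le F_1$ on
$[\xi_0-2d,\xi_0-d]$, then
\begin{equation}\label{two}
|F(\xi)|\le F_0^{\varkappa}F_1^{1-\varkappa}\quad\hbox{for }|\xi-\xi_0|\le d .
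\end{equation}
The maximum principle for subharmonic functions that are bounded above is applied with finitely
many exceptional boundary points \cite[Section 3.6]{Ran}.

\pf{Proposition \ref{PropPoly}}
Fix an integer $d>\alpha+1/2$. By the Plancherel theorem and the Cauchy--Schwarz inequality, a
transfer function in $\C+W_2^d(\R)$ acts on $\rho^{-1}L_\infty(\R)$ with norm at most $C$ times its
norm in that space; here $W_2^d$ is the Sobolev space. The real function
$\widehat k(\omega)=K(i\omega)$ and all its derivatives lie in $L_2\cap L_\infty$.

(i) Fix $c''\in(c',c)$. For $n\ge d+2$, the derivatives of $\widehat k^n/G_{c,1/n}$ of order at most $d$ are bounded by
\[
Cn^C|\widehat k|^{n-d}\exp\Big(-\frac c{\omega^2+1/n}\Big)\le Cn^Ce^{-2\sqrt{c''n}}\,|\widehat k| .
\]
Near $0$, this follows from $|\widehat k|\le e^{-(c''/c)\omega^2}$ and the inequality of arithmetic and
geometric means. Away from $0$, the powers of $\widehat k$ decay geometrically. Hence
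$\|M^nx\|_\rho\le Ce^{-2\sqrt{c'n}}\|x\|_{\X_c}$. The remaining $n$ are covered because
$1/G_{c,1/2}\in\C+W_2^d$.

Conversely, write $\exp(c''/(1+\nu-y))=\sum a_n(\nu)y^n$. Cauchy's estimate on $|y|=e^{-u}$ gives
$|a_n(\nu)|\le\inf_{u>0}e^{nu+c''+c''/u}\le Ce^{2\sqrt{c''n}}$. For fixed $\nu$ the coefficients
decay geometrically, so the filter $\sum a_n(\nu)M^n$ has transfer function
$S_\nu=\exp(c''/(1+\nu-\widehat k))$. Thus $\|S_\nu[x]\|_\rho\le C\|x\|_\Y$ for
$x\in\Y_{\phi_c}(\rho)$, uniformly in $\nu$. It remains to bound $R_\nu=G_{c',\nu}/S_\nu$ in
$\C+W_2^d$. Since $1-\widehat k\le\omega^2$, we have $R_\nu\le\exp(-(c''-c')/(\omega^2+\nu))$.
On $[-1,1]$, we have $1+\nu-\widehat k\asymp\omega^2+\nu$, so the derivatives of $R_\nu$ of order at most $d$ are bounded by
$C(\omega^2+\nu)^{-C}R_\nu\le C$. Outside $[-1,1]$, the function $R_\nu-R_\nu(\infty)$ and these
derivatives are $O(\omega^{-2}+\sum_{j\le d}|\widehat k^{(j)}|)$, uniformly in $\nu$.

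(ii) A gap around $0$ means that $\chi[x]=0$ for some smooth compactly supported $\chi$ equal to $1$
near $0$. In that case $M^nx=((1-\chi)\widehat k^n)[x]$, and the $W_2^d$-norm of this transfer function decays
geometrically. Conversely, let $\|M^nx\|_\rho=O(e^{-\delta n})$, and take $\chi$ supported where
$\widehat k>e^{-\delta/2}$. Then $\chi[x]=(\chi\widehat k^{-n})[M^nx]\to0$. $\Box$

\pf{Proposition \ref{PropDual}}
The set $\U$ is convex, balanced, and weak* compact in $\rho^{-1}L_\infty(\R)$, since the values
$M^nx(t)$, $n\ge1$, are weak* continuous in $x$. Replace the modulus in the definition of $E_T(\psi)$ by
the real part, and interchange $\inf$ and $\sup$ by the minimax theorem. The infimum over $h$ is
$-\infty$ unless $x=0$ on $(-T,0)$. This gives the formula. No predictor can distinguish an extremal $x$
from $-x$, which gives the second statement. By compactness, $\lim_TE_T(\psi)$ is the corresponding maximum over
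the signals in $\U$ that vanish on $(-\infty,0)$. This gives the last statement. $\Box$

\medskip
In Lemmas \ref{LemW}--\ref{LemProp}, $x$ is a locally bounded signal such that
\begin{equation}\label{H}
\|M^nx\|_{L_\infty(-\ell,\ell)}\le e^{-\phi(n)}\quad(n\ge0),\qquad x=0\ \hbox{ on }(-T,0).
\end{equation}
For $s\in\C$, let $e_s^{\pm}(t)=e^{-st}\Ind_{\{\pm t>0\}}$ and
\[
\beta_s=K(s)e_s^+-Me_s^+=Me_s^--K(s)e_s^- .
\]
This function vanishes outside $[-\ell,\ell]$, and it is entire in $s$ as an element of $L_1$. For real $m\ge1$, define
\[
W_m(s)=\sum_{0\le n<m}K(s)^{-n-1}\int_{-\ell}^{\ell}\beta_s\,M^nx\,dt,\qquad W=\lim_{m\to\infty}W_m .
\]
The limit exists where $|K|\ge1$. It is analytic where $|K|>1$, and it is bounded on bounded sets uniformly in $x$.

\begin{lemma}\label{LemW}
Let $N\ge1$ be an integer.
\begin{itemize}
\item[(i)] $W_N(s)=\int_{-N\ell}^{N\ell}x\,\big(e_s^+-K(s)^{-N}M^Ne_s^+\big)dt$.
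\item[(ii)] If $N\ell\le T$ and $s<0$, then $|W_N(s)|\le K(s)^{-N}/|s|$.
\item[(iii)] If $x\in\Y_\phi(e^{-\alpha|t|})$, $\Re s>\alpha$ and $|K(s)|\ge1$, then $W(s)=\int_0^\infty e^{-st}x(t)dt$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{LemW}}
Telescoping gives
\[
\sum_{n<N}K^{-n-1}M^n\beta_s=e_s^+-K^{-N}M^Ne_s^+=K^{-N}M^Ne_s^--e_s^- ,
\]
and the left side vanishes outside $[-N\ell,N\ell]$. Since $k$ is even, $M$ can be moved from one factor
of an integral to the other. This proves (i). It also proves (iii), because $\int e_s^+M^Nx\,dt\to0$ there.

For (ii), put $x^+=x\Ind_{\{t>0\}}$. Then $x=x^+$ on $(-N\ell,\infty)$, so the last form of the sum gives
\[
W_N(s)=K(s)^{-N}\int_{-\infty}^0e^{-st}M^Nx^+dt.
\]
For $n\le N$ we have $M^nx^+=M^nx$ on $[0,\ell]$, so $|M^nx^+|\le1$ there. If $|M^nx^+|\le1$ on $(-\infty,\ell]$, then
$|M^{n+1}x^+|\le1$ on $(-\infty,0]$, because $k$ is a probability density. By induction,
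$|M^Nx^+|\le1$ on $(-\infty,0]$. $\Box$

\medskip
So $W$ is small to the left of $s=0$, and we need to carry this smallness to the right. Near $0$, use the variables
\[
z=\log K(s)=s^2+O(s^4),\qquad \zeta=\sqrt z=s+O(s^3).
\]
Fix $r\in(0,1)$ so small that $\zeta$ is a conformal coordinate on a neighbourhood of $\{|z|\le r\}$.
Splitting into even and odd parts in $\zeta$, we write
\[
K(s)^{-1}\int\beta_sM^nx\,dt=p_n^0(z)+\zeta p_n^1(z),
\]
where $p_n^j$ are analytic and $|p_n^j|\le Ce^{-\phi(n)}$ for $|z|\le r$. Thus
$W_m=A_m^0+\zeta A_m^1$, where $A_m^j(z)=\sum_{n<m}e^{-nz}p_n^j(z)$. Introduce the damped Borel transforms
\[
f_m^j(\xi)=\frac{e^{-2\xi^2/r}}{2\pi i}\oint A_m^j(z)\,e^{\xi^2/z}\,\frac{dz}z ,\qquad j=0,1,
\]
where the integral is over any circle centred at $0$ of radius at most $r$. They are entire in $\xi$.
The index $j$ is omitted in statements that hold for both of its values.

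\begin{lemma}\label{LemB}
The contribution of the $n$th term to $f_m(\xi)$ is at most
\begin{equation}\label{term}
C\exp\big(-\phi(n)+2\sqrt n\,|\Im\xi|+4(\Im\xi)^2/r\big).
\end{equation}
Hence $f=\lim f_m$ exists on $\R$, where $|f|\le C$ and $|f-f_m|\le Ce^{-\phi(m)/2}$.
If $L>0$ and $\Re(1/z)\ge3/r$, then
\begin{equation}\label{inv}
|W(s)|\le\frac C{|z|}\Big(\max_{j}\max_{[0,L]}|f^j|+\exp\big(-L^2(\Re(1/z)-2/r)\big)\Big).
\end{equation}
\end{lemma}

\pf{Lemma \ref{LemB}}
If $0<|\xi|\le r\sqrt n$, integrate the $n$th term over the circle $z=\xi n^{-1/2}e^{i\vartheta}$. On it,
$\xi^2/z-nz=-2i\xi\sqrt n\sin\vartheta$. If $|\xi|>r\sqrt n$, use the circle $|z|=r$, on which
$|\xi^2/z-nz|\le2|\xi|^2/r$. Since $|\xi|^2-\Re\xi^2=2(\Im\xi)^2$, we get (\ref{term}).

If $A_m=\sum a_\iota z^\iota$, then $e^{2\xi^2/r}f_m(\xi)=\sum a_\iota\xi^{2\iota}/\iota!$. Termwise integration gives
\[
A_m(z)=\frac2z\int_0^\infty e^{-\xi^2(1/z-2/r)}f_m(\xi)\,\xi\,d\xi,\qquad\Re(1/z)\ge3/r .
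\]
Let $m\to\infty$ and split the integral at $L$ to obtain (\ref{inv}). $\Box$

\begin{lemma}\label{LemStart}
There are $\e_0\in(0,1/2)$ and $m_*$, depending only on $k$, $\phi$ and $r$, such that
\[
|f(\xi)|\le e^{-\e_0\phi(m)}\quad\hbox{for}\quad 0\le\xi\le\e_0\phi(m)/\sqrt m,\quad m_*\le m\le\e_0T .
\]
\end{lemma}

\pf{Lemma \ref{LemStart}}
Let $\delta=\min\{\varkappa/36,\,r/(9\phi(1))\}$, $z_1=\delta\phi(m)/m$ and $N=\lceil m/\delta\rceil$.
Then $9z_1\le r$. If $\e_0\le\delta/(2\ell)$, then also $N\ell\le T$. For
$-2\sqrt{z_1}\le\zeta\le-\sqrt{z_1}$, Lemma \ref{LemW}(ii) and (\ref{F1}) give
\[
|W_m|\le|W_N|+|W_N-W_m|\le Cz_1^{-1/2}e^{-\phi(m)}+Ce^{-\phi(m)/2}\le Ce^{-\phi(m)/2}.
\]
For $|\zeta|\le3\sqrt{z_1}$ we have $|W_m|\le Ce^{9mz_1}=Ce^{9\delta\phi(m)}$. By (\ref{two}),
$|W_m|\le Ce^{-\varkappa\phi(m)/4}$ for $|\zeta|\le\sqrt{z_1}$. Therefore
$|A_m|\le Cz_1^{-1/2}e^{-\varkappa\phi(m)/4}$ on $|z|=z_1$. Integration over this circle gives, for $\xi$ in the stated range,
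\[
|f_m(\xi)|\le Cz_1^{-1/2}\exp\big((-\varkappa/4+\e_0^2/\delta)\phi(m)\big).
\]
Take $\e_0^2\le\varkappa\delta/8$ and $\e_0\le\varkappa/16$, add the bound for $|f-f_m|$, and choose $m_*$ large. $\Box$

\begin{lemma}\label{LemProp}
For each $s>0$ there is $C=C(s,k,\phi)$ such that $|W(s)|\le C\exp(-\Lambda(T)^2/C)$ for $T\ge2$.
\end{lemma}

\pf{Lemma \ref{LemProp}}
Put $\lambda=(\varkappa/2)^{1/\theta}$ and $d(m)=\e_1\phi(m)/\sqrt m$. We claim that, if $\e_1\le\e_0$ is small and
$m_*\ge2/\lambda$ is large, then for $m_*\le m\le\e_0T$ and $L\ge0$,
\begin{equation}\label{step}
|f|\le e^{-\e_0\phi(m)}\hbox{ on }[0,L]\quad\Longrightarrow\quad
|f|\le e^{-\e_0\phi(\lambda m)}\hbox{ on }[0,L+2d(m)].
\end{equation}
By Lemma \ref{LemStart}, we may assume that $L\ge d=d(m)$. On $[L-d,L]$ we have $|f_m|\le Ce^{-\e_0\phi(m)}$.
Since $d^2\le\e_1^2\phi(1)\phi(m)$, estimate (\ref{term}) gives $|f_m|\le Ce^{C\e_1\phi(m)}$ on the disc
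$|\xi-L-d|\le3d$, with $C$ independent of $\e_1$. By (\ref{two}), on $[L,L+2d]$ we have
\[
|f|\le Ce^{(-\varkappa\e_0+C\e_1)\phi(m)}+Ce^{-\phi(m)/2}\le e^{-\varkappa\e_0\phi(m)/2}.
\]
As $\phi(\lambda m)\le\lambda^\theta\phi(m)=\varkappa\phi(m)/2$, the claim follows.

Let $m_j=\lambda^j\e_0T$. The lemma is trivial when $\Lambda(T)$ is below a fixed constant. So, by (\ref{F2}), we may assume that
$m_0\ge m_*$ and $\Lambda(m_0)\ge2\Lambda(m_*)$. Let $J$ be the first index with
$\Lambda(m_J)\le\Lambda(m_0)/2$; then $m_{J-1}>m_*$. Start from Lemma \ref{LemStart} and apply (\ref{step}) with
$m=m_0,\dots,m_{J-1}$. This gives
\[
|f|\le e^{-\e_0\phi(m_J)}\quad\hbox{on }[0,L],\qquad L=2\sum_{j<J}d(m_j).
\]
Since $\Lambda(m_j)-\Lambda(m_{j+1})\le2\phi(m_j)/\sqrt{\lambda m_j}$, we have
$L\ge\Lambda(m_0)/C\ge\Lambda(T)/C$. By (\ref{F2}) and (\ref{F3}),
$\phi(m_J)\ge\Lambda(m_{J-1})^2/C\ge\Lambda(T)^2/C$. Now (\ref{inv}) proves the lemma uniformly on the fixed interval
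where $s>0$ and $r/8\le z\le r/4$. The function $W$ is analytic and uniformly bounded in a fixed complex neighbourhood of any
compact subinterval of $(0,\infty)$. The two-constants theorem extends the estimate to each $s>0$. $\Box$

\pf{Theorem \ref{ThAll}}
After scaling, (\ref{H}) holds for every $T$. By Lemma \ref{LemProp}, $W=0$ on $(0,\infty)$.
For $s>0$ we have $0\le M^ne_s^+\le1$ and $|\beta_s|\le K(s)$. Hence
$|W_N(s)|=|W(s)-W_N(s)|\le CK(s)^{-N}$, with $C$ independent of $s$. Fix $N$ and put $t_0=N\ell/2$.
Since $K(s)\ge e^{s\ell/2}/C$, Lemma \ref{LemW}(i) gives
\[
\int_0^{2t_0}e^{-st}x(t)dt=O(e^{-st_0})\quad\hbox{as } s\to+\infty .
\]
The same estimate then holds for the integral over $(0,t_0)$. So the entire function
$\int_0^{t_0}e^{s(t_0-t)}x(t)dt$, of exponential type, is bounded on both coordinate axes. By the
Phragm\'en--Lindel\"of theorem it is constant, and its limit at $-\infty$ is zero. Thus $x=0$ on $(0,t_0)$, and $N$ is
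arbitrary. The second statement follows from Proposition \ref{PropDual}. $\Box$

\begin{lemma}\label{LemP}
For $B\ge1$ there is $C_B=C(B,\phi)$ with the following property. Let $2\le T\le\infty$ and
$C_B\Lambda(T)^2\le\eta<\infty$. Then
\begin{equation}\label{P}
P(w)=\prod_{j\ge0:\ 4^j\le T}\Big(\frac{1-e^{-\eta_jw}}{\eta_jw}\Big)^{n_j},\qquad
\eta_j=2^{1-j}e\sqrt\eta,\quad n_j=\lceil4B\phi(4^j)\rceil,
\end{equation}
is entire, $P(w)\ge e^{-\eta w}$ for $w>0$, $\log|P(w)|\le\eta(\Re w)_-$ for all $w$, and
\[
\log|P(w)|\le\eta(\Re w)_--B\phi(\eta|w|^2)\quad\hbox{if}\quad1\le\eta|w|^2\le T .
\]
\end{lemma}

\pf{Lemma \ref{LemP}}
By (\ref{F2}), $\sum n_j\eta_j\le C\sqrt\eta\,\Lambda(T)\le\eta$ if $C_B$ is large. In particular, the product converges.
The $j$th fraction equals $\int_0^1e^{-u\eta_jw}du$. It is at least $e^{-\eta_jw}$ for $w>0$, and its modulus is at most
$e^{\eta_j(\Re w)_-}\min\{1,2/(\eta_j|w|)\}$. If $4^j\le\eta|w|^2<4^{j+1}$, then $2/(\eta_j|w|)\le1/e$ and
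$n_j\ge B\phi(\eta|w|^2)$. $\Box$

\pf{Theorem \ref{ThEx}}
Fix $\eta$ and $P$ from Lemma \ref{LemP} with $T=\infty$ and $B=4$. Let $x$ be the inverse Laplace transform of
$P(s^{-2})/(1+s)^2$. It is real, continuous and non-zero, it vanishes for $t\le0$, and
\[
M^nx(t)=\frac1{2\pi i}\int_{\Re s=\sigma}K(s)^nP(s^{-2})\frac{e^{st}\,ds}{(1+s)^2},\qquad\sigma>0 .
\]
By (\ref{F2}), $\phi(n)=o(\sqrt n)$.

If $t>\max\{1,n^{3/4}\}$, take $\sigma=t^{-1/3}$. On this line, $|K|\le e^{C\sigma^2}$ and $|P(s^{-2})|\le e^{\eta/\sigma^2}$.
So $|M^nx(t)|\le C\exp(Ct^{2/3})$, while $\phi(n)\le Ct^{2/3}$.

Let $t\le\max\{1,n^{3/4}\}$. Each $M^nx$ is bounded on this half-line, so we may assume that $n$ is large. Put $m=n/4$ and
$\e=(\eta/m)^{1/4}$. Move the contour to the union of
\begin{itemize}
\item the segments $\arg s=\pm\pi/4$, $|s|\le\e$;
\item the arcs $|s|=\e$, $\pi/4\le|\arg s|\le\pi/2$;
\item the rays $s=i\omega$, $|\omega|\ge\e$.
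\end{itemize}
This is allowed because $|P(s^{-2})|\le1$ for $|\arg s|\le\pi/4$. On the segments and the arcs,
\[
\eta(\Re s^{-2})_-=m|\Re s^2|,\qquad n\log|K|\le-n|\Re s^2|+C,\qquad\eta|s|^{-4}\ge m.
\]
Hence $\log|K^nP|\le C-4\phi(m)\le C-\phi(n)$ there. Fix $\omega_1>0$ such that $\log|K(i\omega)|\le-\omega^2/2$ for
$|\omega|\le\omega_1$. For $\e\le|\omega|\le\omega_1$,
\[
\log|K^nP|\le-n\omega^2/2+\eta/\omega^2\le-m\omega^2\le-\sqrt{m\eta}.
\]
For $|\omega|\ge\omega_1$ we have $\log|K^nP|\le C-n/C$. Both bounds are at most $C-\phi(n)$.
Finally, on the whole contour, $|e^{st}|\le e^{\e t_+}\le\exp((4\eta)^{1/4}|t|^{2/3})$.

Thus $|M^nx(t)|\le C\exp(b|t|^{2/3}-\phi(n))$ in all cases, for a suitable $b$. Divide $x$ by $C$. $\Box$

\pf{Theorem \ref{ThRate}}
The upper bound follows from Proposition \ref{PropDual}, Lemma \ref{LemW}(iii) and Lemma \ref{LemProp} with $s=a$.

For the lower bound, let $h\in L_1(0,T)$ have worst-case error at most $E$, where $E>0$. Put
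\[
H(s)=\int_0^Te^{-st}h(t)dt,\qquad D(s)=\frac{1-(a-s)H(s)}{E\,(a+s)} .
\]
The function $D$ is analytic for $\Re s>-a$ and bounded for $\Re s\ge0$. Since $D(a)=1/(2aE)$, we need an upper bound for $D(a)$.
Testing the predictor on $e^{st}$ (Example \ref{ExQ}) gives $|(a-s)^{-1}-H(s)|\le E\,\Phi(s)$, and so
\begin{equation}\label{DPhi}
|D(s)|\le C\Phi(s),\qquad|\Re s|\le\alpha .
\end{equation}
Considering $n\le m$ and $n>m$ separately, we see that, for $m\ge1$,
\begin{equation}\label{Phi}
\log|K(s)|\le-\phi(m)/m\quad\Longrightarrow\quad\log\Phi(s)\le\phi(m).
\end{equation}

{\em Step 1: a crude bound.} Choose $\omega_0>0$ such that $\Phi(i\omega)=1$ for $|\omega|\ge\omega_0$. In the plane slit
along these two rays, let $\gamma(s)=\sqrt{s^2+\omega_0^2}$, with $\Re\gamma>0$. Then $\Re\gamma\ge|\Re s|$. Hence
$(a+s)De^{-T\gamma}/(1+\gamma)$ is analytic and bounded in the slit plane. By (\ref{DPhi}), its modulus is at most $C$ on the
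slits, and therefore everywhere. So
\begin{equation}\label{crude}
|D|\le Ce^{CT}\quad\hbox{on each fixed compact subset of }\{\Re s>-a\}.
\end{equation}
This proves the lower bound for bounded $T$. It also proves it if $\lim\phi(\tau)/\tau>0$, since then $\Lambda(T)^2\asymp T$.
From now on, $\phi(\tau)=o(\tau)$ and $T$ is large.

{\em Step 2: a bound near $s=0$.} We may assume that the coordinate neighbourhood $\{|z|\le r\}$ lies in $\{|s|<\alpha\}$. Consider its part where
$y=z+\phi(T)/T$ belongs to the half-disc $\{|y|<r/2,\ \Re y>0\}$. Where $\Re y\le0$, we have
$\log|D|\le C+\phi(T)$ by (\ref{DPhi}) and (\ref{Phi}). On the semicircle, $\log|D|\le CT$ by (\ref{crude}). The harmonic
measure of the semicircle is at most $C\,\Re y$ for $|y|\le r/4$. The maximum principle gives
\[
\log|D|\le C_1\phi(T)+C_1T(\log|K|)_+\quad\hbox{for }|z|\le r/8 .
\]
Now let $w=s^{-2}$, which maps $\{\Re s>0\}$ onto $\C\setminus(-\infty,0]$, and let $R=|w|$. Fix $C_0\ge1$ and $R_0\ge4C_0$ such
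that, for $R\ge R_0$,
\begin{equation}\label{BW}
\log|K|\le\frac{\Re w+C_0}{R^2},\qquad\log|D|\le C_1\phi(T)+C_1T\,\frac{(\Re w+C_0)_+}{R^2}.
\end{equation}

{\em Step 3: a domain.} For $R_1>R_0$ and a continuous function $g$ on $[R_0,R_1]$ with $0<g(R)\le R/2$, let
\[
Z=\{R_0\le R\le R_1,\ \Re w\le-C_0-g(R)\},\qquad\Delta=\{R<R_1\}\setminus\big((-\infty,0]\cup Z\big).
\]
The boundary of $\Delta$ is contained in the union of three sets:
\begin{itemize}
\item[(a)] the segment $[-R_0,0]$, on both sides of which $|D|\le C$, by (\ref{DPhi}) and (\ref{Phi});
\item[(b)] the points of $Z$ with $R=R_0$ or $\Re w=-C_0-g(R)$;
\item[(c)] the arc $R=R_1$, $\Re w\ge-C_0-g(R_1)$.
\end{itemize}
On $Z$ we have $\log|K|\le-g(R)/R^2$, by (\ref{BW}).

{\em Step 4: a multiplier.} Take $P$ from Lemma \ref{LemP} with $B=2C_1+2$ and $\eta=C_2\Lambda(T)^2$, where $C_2$ is a large constant. Put
\[
R_1=\sqrt{T/\eta},\qquad m=m(R)=\eta R^2,\qquad g(R)=\phi(m)/\eta .
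\]
Then $R_1\to\infty$, since $\Lambda(T)=o(\sqrt T)$. For $R_0\le R\le R_1$ we have $2\le m\le T$, and
$g(R)/R=\phi(m)/\sqrt{m\eta}\le1/2$ by (\ref{F2}). Consider $F=D\,P(w)e^{-C_1\eta w}$, which is analytic and bounded in $\Delta$.

On (a), $\log|F|\le C\eta$. On (b) and (c), $\eta(\Re w)_-\le\eta R_0+\phi(m)$. On (b) we also have
$\log|K|\le-\phi(m)/m$, so (\ref{DPhi}) and (\ref{Phi}) give
\[
\log|F|\le C+\phi(m)+(C_1+1)(\eta R_0+\phi(m))-B\phi(m)\le C\eta .
\]
On (c) we have $m=T$ and $T/R^2=\eta$, so (\ref{BW}) gives
\[
\log|F|\le C_1\phi(T)+C_1C_0\eta+(C_1+1)\eta(\Re w)_--B\phi(T)\le C\eta .
\]
Hence $\log|F|\le C\eta$ at $w=a^{-2}\in\Delta$. Since $P(a^{-2})\ge e^{-\eta/a^2}$, we obtain
$1/(2aE)=D(a)\le e^{C\eta}$. $\Box$

\pf{Theorem \ref{ThSharp}}
The product formula $K(s)=\prod_{j\ge1}(1+\ell^2s^2/(\pi j)^2)$ shows that $|K|$ strictly increases along horizontal lines in
$\{\Re s>0\}$. Hence $\Omega$ is a simply connected domain. Moreover, every point of $\partial\Omega\setminus\{0\}$ has
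positive real part and is the right endpoint of an open horizontal segment lying in
\[
\Sigma=\{s:0<\Re s<\alpha,\ |K(s)|<1\}.
\]
Near $0$ we have $1/z=s^{-2}+O(1)$, with $\Re z>0$ in $\Omega$ and $\Re z=0$ on $\partial\Omega$. Therefore $\Re s^{-2}$ is bounded on
$\partial\Omega\setminus\{0\}$ and bounded below in $\Omega$. Subtracting from it the bounded harmonic function with the same boundary
values gives $V$. Uniqueness and positivity follow from the maximum principle.

Put $\eta_T=c\pi^{-2}\log^2T$, and let $T\to\infty$ along an arbitrary sequence. We use two facts from
\cite[Sections 3.4 and 3.8]{Ran}. First, if a sequence of subharmonic functions $v_T$ on a domain is locally uniformly bounded above, then the upper
semicontinuous regularization $(\limsup v_T)^*$ is subharmonic or identically $-\infty$. Second, a subharmonic function that is
non-positive on an open segment is non-positive at those endpoints that lie in its domain.

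{\em Upper bound for $E_T$.} Let $x_T$ be extremal in Proposition \ref{PropDual}. Up to a fixed factor it satisfies (\ref{H}); let
$W$ and $f$ be the corresponding functions. Fix $\sigma\in(0,\sqrt c)$ and $\e\in(0,1)$. By (\ref{term}), $f$ is analytic and bounded,
uniformly in $T$, in a strip slightly wider than $|\Im\xi|\le\sigma$. By Lemma \ref{LemStart} with $m=\e_0T$, we have
$|f|\le e^{-\sqrt T/C}$ on $[0,2\e_0\sqrt c]$. The two-constants theorem gives $|f|\le Ce^{-\sqrt T/C}$ on the segment
$[-i\sigma,i\sigma]$. By the maximum principle in the half-strip $\Re\xi>0$, $|\Im\xi|<\sigma$,
\[
\log|f(\xi)|\le C-C^{-1}\sqrt T\ \Re e^{-\pi\xi/(2\sigma)} .
\]
Hence $|f|\le C\exp(-T^{\e/2}/C)$ on $[0,L]$, where $L=(1-\e)(\sigma/\pi)\log T$.

By Lemma \ref{LemW}(iii), $W$ extends analytically to $\Omega$, with local bounds independent of $T$. So
$v=(\limsup\eta_T^{-1}\log|W|)^*\le0$ in $\Omega$. Apply (\ref{inv}), and then let $\sigma\to\sqrt c$ and $\e\to0$. This gives
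\[
v\le-\Re(1/z)+2/r\quad\hbox{where}\quad\Re(1/z)>3/r.
\]
The function $V$ is bounded in the rest of $\Omega$. Thus $v+V$ is bounded above, and its upper limits on
$\partial\Omega\setminus\{0\}$ are non-positive. So $v\le-V$. Since $E_T=|W(a)|$, we get
$\liminf\eta_T^{-1}\log(1/E_T)\ge V(a)$.

{\em Lower bound for $E_T$.} Use the previous proof with $E=2E_T$, changing only Step 4. Fix $\e\in(0,1)$ and put
\[
R_1=\sqrt T,\quad Y=T^{1/2+\e},\quad u=\log\frac YR,\quad g(R)=\frac{\pi R}{2u},\quad
p(w)=\frac{4c(1+\e)}{\pi^2}\,w\,(\log Y-\log w)^2 ,
\]
with the principal logarithm. For $R_0\le R\le R_1$ we have $\e\log T\le u\le2\log T$. For the present rate,
$\log\Phi\le c/\big|\log|K|\big|$ where $|K|<1$. Hence
\begin{equation}\label{onZ}
\log|D|\le C+2cRu/\pi\quad\hbox{on }Z .
\end{equation}
For large $T$ this holds on the arc (c) as well, since there $\log|D|\le CR$ by (\ref{BW}).

For $w=Re^{i\vartheta}$, we have
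\[
I:=\Re\big(w(u-i\vartheta)^2\big)=(u^2-\vartheta^2)\Re w+2u\vartheta\,\Im w .
\]
Let $R_0\le R\le R_1$, and let $T$ be large. If $\Re w\ge0$, then $I\ge2uR(\cos\vartheta+\vartheta\sin\vartheta)\ge2uR$.
If $-C_0-g\le\Re w\le0$, then
\[
I\ge-u^2(C_0+g)+\pi u(R-C_0-g)\ge\frac\pi2R(u-\pi)-2C_0u^2 .
\]
In both cases, $\Re p\ge2cRu/\pi-C\log^2T$. For $R\le R_0$ we have $|p|\le C\log^2T$. Together with (\ref{onZ}), these estimates give
\begin{equation}\label{Dp}
\log|D|\le\Re p+C\log^2T
\end{equation}
on (a), (b) and (c), and therefore throughout $\Delta$.

As $T\to\infty$, $p(w)/\eta_T\to\mu w$ locally uniformly, where $\mu=(1+\e)(1+2\e)^2$. By (\ref{onZ}) and (\ref{Dp}), the functions
$\eta_T^{-1}\log|D|$ are locally uniformly bounded above in $\{\Re s>0\}$, and their regularized upper limit $\widetilde v$ satisfies
$\widetilde v\le\mu(\Re s^{-2})_++C$. By (\ref{DPhi}), $\widetilde v\le0$ on $\Sigma$, and hence on $\partial\Omega\setminus\{0\}$.
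So $\widetilde v-\mu V$ is bounded above in $\Omega$, and the maximum principle gives $\widetilde v(a)\le\mu V(a)$. Since $D(a)=1/(4aE_T)$,
\[
\limsup\eta_T^{-1}\log(1/E_T)\le\mu V(a).
\]
It remains to let $\e\to0$. $\Box$

\section{Concluding remarks and further research}
\begin{enumerate}
\item The classes $\Y_{\phi_c}(\rho)$ and $\X_c$ have been compared for polynomial weights only. For faster growth, all
statements above, including the critical order $q=2$, concern Definition \ref{DefY}. Nothing is claimed there about the
family $G_{c,\nu}$ or other compensated families.
\item The predictors here have finite memory, but, unlike those of \cite{D24}, they are obtained by duality. It would be useful
to have closed formulae for kernels that attain the rate in Theorem \ref{ThSharp}.
\item Theorem \ref{ThAll} gives $E_T(\psi)\to0$ for all admissible $\psi$ when $\Lambda(\infty)=\infty$. The rate has been found
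only for exponential $\rho$ and $\psi$. The rate for a compactly supported $\psi$ is left open.
\end{enumerate}

\end{document}
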